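# Epidemic Population Games and Correlated Noise: Equilibrium Reward Design Is NP-Hard Beyond One Half

Claude

*Autonomous unpublished manuscript*

**Abstract.** Park, Certorio, Martins and La showed how to steer a population of noisy decision makers to the endemic equilibrium with the lowest affordable transmission rate. Their planner must first compute this equilibrium, and may have to learn the noise from surveys. This paper determines how much of the optimal reduction in transmission can be secured efficiently at an equilibrium. If the strategies' costs are Lipschitz in the prevalence and their gaps do not widen with it, a memoryless reward secures at least one half, for every perturbed best response rule and without knowing the rule. We prove that securing any larger fixed fraction is NP-hard when the number $n$ of strategies is part of the input, even for constant costs and a known mixture of logit rules. With $\alpha\ge1$ times the budget, the threshold is exactly $\alpha/(1+\alpha)$. When the mixture is unknown, we prove unconditional lower bounds for adaptive surveys. Passing the threshold takes $\Omega(n^2)$ responses, and securing a fraction $1-2^{-k-1}$ within the original budget takes $\Omega(n^k)$ responses, for every fixed $k\ge2$. The lower bounds are worst-case statements and use noise that is correlated across strategies.

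**Index Terms:** Epidemics; population games; incentive design; computational complexity.

## I. Introduction

Epidemic population games [1], [2] describe a planner who pays agents to adopt safer behavior. Park et al. [3] extended them to agents who perceive payoffs with noise of a general joint distribution. Their design has three steps: learn the agents' choice function, compute the best affordable equilibrium, and stabilize it by feedback. They carry out the third step for general noise, and the first for noise that is known up to one scalar. They do not study the complexity of the second step, which without noise is a linear program.

We show that the first two steps have no efficient extension to general noise, and we locate the point at which they fail. Under a monotonicity assumption on costs, half of the optimal reduction in transmission needs neither optimization nor surveys. Any larger fraction is NP-hard to obtain and needs a survey whose size grows with the number of strategies.

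### A. Evolutionary Dynamics and Learning Rules

We use the model of [3]. The population state $x(t)$ lies in the simplex $\mathbb X\subset\mathbb R^n$, and the transmission rate is $\mathcal B=\vec\beta'x$. Given rewards $r(t)$ and intrinsic costs $c(I)$, which depend continuously on the infectious fraction $I$, the state obeys

$$\dot x=C(r-c(I))-x,\qquad C_i(p)=\mathbb P\Big(p_i+v_i\ge\max_j\,(p_j+v_j)\Big).\tag{1}$$

The noise $v$ has a positive density on $\mathbb R^n$, and $C$ is continuously differentiable. Such a $C$ is a *perturbed best response (PBR) rule* [4]. Adding a multiple of $\mathbf 1$ to $p$ does not change $C(p)$.

**Example 1.** Let $v=u+\mu\xi$, where $\mu>0$, the entries of $\xi$ are independent standard Gumbel variables, and $u$ is an independent random vector with finitely many values, called *classes*. This is a *mixed logit rule* [5]. With $u=0$ it is the logit rule. As input to an algorithm, it is specified by $\mu$ and the list of classes with their probabilities, all rational.

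### B. Epidemic Population Game

The infectious and recovered fractions satisfy

$$\dot I=\big(\mathcal B(1-I-R)-\sigma\big)I,\qquad \dot R=\gamma I-\omega R,\tag{2}$$

where $\sigma\ge\gamma>0$ and $\omega>0$. Safer strategies cost more:

$$0<\vec\beta_1<\dots<\vec\beta_n,\qquad c_1(I)>\dots>c_n(I).$$

Put $w=\vec\beta_n\mathbf 1-\vec\beta$ and $W=w_1$. We call $V=w'x=\vec\beta_n-\mathcal B$ the *reduction* in transmission. A constant reduction $V$ leads to the prevalence

$$\hat I(V)=\eta\max\Big\{0,\,1-\frac{\sigma}{\vec\beta_n-V}\Big\},\qquad \eta=\frac{\omega}{\omega+\gamma}.$$

### C. Problem Formulation and Paper Structure

**Definition 1.** An *equilibrium* is a pair $(r,x)$ with $r\ge0$ and $x=C\big(r-c(\hat I(w'x))\big)$. Its *cost* is $r'x$. Let $V^*(b)$ be the supremum of $w'x$ over equilibria of cost at most $b$.

For a budget $c^*>0$ that cannot eradicate the disease, the optimal rate and prevalence of [3, Definition 1] are $\beta^*=\vec\beta_n-V^*(c^*)$ and $I^*=\hat I(V^*(c^*))$.

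The mechanism of [3] takes a reward vector $\bar r$ and a target rate as parameters. It adjusts the reward along $\vec\beta$ until the target is met, and it can add a multiple of $\mathbf 1$ to keep rewards nonnegative. This suggests the following notion.

**Definition 2.** A vector $\bar r\in\mathbb R^n$ is an *$(\alpha,\vartheta)$-design* if, for some $q,s\in\mathbb R$, there is an equilibrium $(r,x)$ with

$$r=\bar r+q\vec\beta+s\mathbf 1,\qquad r'x\le\alpha c^*,\qquad w'x\ge\vartheta\,V^*(c^*).$$

The planner is thus given the best target rate for free. Lower bounds for finding a design also apply to finding the reward $r$ itself.

**Main Problem:** Given $\alpha\ge1$, find the largest $\vartheta$ for which an $(\alpha,\vartheta)$-design can always be obtained (Q1) in polynomial time from a known rule, or (Q2) from a number of survey responses that is independent of $n$.

For mixed logit rules with constant costs, both answers are

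$$\vartheta_\alpha:=\frac{\alpha}{1+\alpha},$$

where the answer to (Q1) assumes $\mathrm P\ne\mathrm{NP}$.

**Paper Structure:** §II reviews related work. §III gives a mechanism that attains $\vartheta_\alpha$ and then states our main results, the lower bounds in Theorems 2 and 3. §IV works out two examples, and §V concludes. The proofs are in the Appendix.

## II. Motivation and Comparative Literature Review

The closest work is [3], where the optimal equilibrium is an input to the convergence result. The surveys in [3] estimate one scalar statistic within $\epsilon$ from $O(\epsilon^{-2})$ responses, at fixed confidence and for any $n$. Its numerical examples have two strategies. A planner who rewards combinations of precautions faces many more strategies, and an agent's perceptions of overlapping combinations are naturally correlated. To our knowledge, no computational or statistical lower bound was known for this design problem.

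Our positive result adapts the proportional share idea of Singer [6], which pays one price per unit of benefit. Anari, Goel and Nikzad [7, §2] explain that it gives a factor $1/2$ in large markets of single-item sellers. We do not claim this idea. We extend it to agents who choose among several strategies, and we implement it by feedback in (1)–(2).

In the procurement setting, $1/2$ is not the limit. The authors of [7] obtain $1-1/e$ using fractional or randomized allocations, and Balkanski and Hartline [8] use known priors to post a separate price to each seller. An equilibrium in Definition 1 offers one deterministic reward vector to everyone. We show that $1/2$ then becomes a barrier, even in comparison with the best such vector.

Related comparisons arise in contract theory. Dütting, Roughgarden and Talgam-Cohen [9] bound the loss from linear contracts. Castiglioni, Marchesi and Gatti [10] show that linear contracts essentially match all tractable contracts in a Bayesian model. Their objective is profit, and the loss grows with the number of types. Hardness is also known for unit-demand pricing [11] and for subsidy design in other games [12]. These results concern different objectives and do not give the threshold $\vartheta_\alpha$.

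On the statistical side, polynomially many queries suffice to learn a logit model [13], and to learn nearly optimal prices for independent values [14]. Theorem 3 excludes such a guarantee for our problem under general noise.

Our proofs use several known tools. The combinatorial core of the reduction is related to red-blue set cover [15] and to agnostic learning of monomials [16]. We derive the gap that we need from Label Cover [17]–[19] by the usual list-decoding argument. Hiding a parity from a restricted observer is familiar from statistical query lower bounds [20].

## III. A Solution to the Main Problem

### A. Attaining the Threshold

**Assumption 1.** The map $c$ is Lipschitz, and each gap $c_i(I)-c_{i+1}(I)$ is nonincreasing in $I$.

This holds for constant costs and for the costs used in the examples of [3]. Given a spending level $b>0$, consider the memoryless mechanism

$$r=h-\big(\min_ih_i\big)\mathbf 1,\qquad h=\frac{b}{w'x}\,w+c(I)-c\big(\hat I(w'x)\big).\tag{3}$$

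The last two terms of $h$ follow the cost compensation in [3]. The mechanism does not involve $C$, and it is locally Lipschitz where $w'x>0$.

**Theorem 1.** *Let Assumption 1 hold and let $C$ be any PBR rule. There is an equilibrium $(\lambda^\circ w,x^\circ)$ of cost $b$, with reduction $V^\circ=w'x^\circ$, for which the following hold.*

1. *Every solution of (1)–(3) with $I(0)\in(0,1]$, $R(0)\in[0,1-I(0)]$ and $w'x(0)>0$ satisfies $(r,x,I)(t)\to(\lambda^\circ w,x^\circ,\hat I(V^\circ))$ and $|w'x(t)-V^\circ|\le We^{-t}$. If $c$ is constant, then $r'(t)x(t)=b$ for all $t$.*
2. *For every $c^*>0$, we have $V^\circ\ge\frac{b}{b+c^*}V^*(c^*)$.*

*In particular, $\bar r=0$ is an $(\alpha,\vartheta_\alpha)$-design.*

The proof is in Appendix A. It also shows that, for mixed logit rules with constant costs, bisection finds in polynomial time a reward of cost at most $b$ that meets the second guarantee up to a factor $1-\epsilon$.

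### B. Computing a Better Design

**Theorem 2.** *Fix rationals $\alpha\ge1$ and $0<\epsilon<1/(2+2\alpha)$, and fix rational extreme rates $\vec\beta_n>\vec\beta_1>\sigma$. Consider instances with constant costs and a mixed logit rule, where the numbers of strategies and classes are part of the input. It is NP-hard to distinguish between the following cases:*

* *(a) $V^*(c^*)\ge(1-\epsilon)W$;*
* *(b) $V^*(\alpha c^*)\le(\vartheta_\alpha+\epsilon)W$ and $V^*(\alpha c^*)\le V^*(0)+\epsilon W$.*

*Moreover, unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm returns an $(\alpha,\vartheta_\alpha+\epsilon)$-design on every instance satisfying (a).*

In case (a), the budget brings transmission almost down to $\vec\beta_1$. In case (b), $\alpha$ times the budget achieves almost nothing beyond offering no reward.

The proof, in Appendices B and C, uses two groups of agents. *Willing* agents behave safely without payment, but collect any reward attached to a strategy that suits them. *Reluctant* agents behave safely only if paid. The planner needs a set of strategies that suits many reluctant agents and misses some willing ones. We show that such a set is hard to find even when a nearly perfect one exists.

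The theorem also limits dynamic mechanisms. Consider a family of mechanisms and initial states, one for each instance in Theorem 2. Call it *simulable* if $\mathcal B(t)$ can be computed within any fixed error in time polynomial in the input length and the integer $t$.

**Corollary 1.** *Assume $\mathrm P\ne\mathrm{NP}$. Let $\alpha,\epsilon$ be as in Theorem 2, and let the integer time $t_0$ be any fixed polynomial in the input length.*

1. *For each $\Lambda\ge1$, there are extreme rates $\vec\beta_n>\vec\beta_1>\sigma$ for which no polynomial-time algorithm always finds a reward whose equilibrium has cost at most $\alpha c^*$ and prevalence at most $\Lambda I^*$.*
2. *No simulable family achieves $|\mathcal B(t_0)-\beta^*|\le W/5$ on every instance.*
3. *There is $\delta=\delta(\alpha,\epsilon)>0$ such that no simulable family achieves, at time $t_0$ and on every instance,*
$$r\ge0,\qquad r'x\le\alpha c^*,\qquad\|\dot x\|_1\le\delta,\qquad w'x\ge(\vartheta_\alpha+\epsilon)V^*(c^*).$$

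The proof is in Appendix D. The Main Problem of [3] requires $\mathcal B(t)\to\beta^*$. By the second statement, no simulable solution of it has a polynomial settling time unless $\mathrm P=\mathrm{NP}$.

**Remark 1.** Two restrictions should be kept in mind.

1. The threshold concerns equilibria and states close to them, as does the benchmark of [3]. We make no claim about the reduction attainable by rewards that never settle.
2. Theorem 2 does not cover the plain logit rule. For that rule with constant costs, put $\pi=C(-c)$. The equilibria are given by $r_i=\mu\ln\big(x_i/(\pi_iz)\big)$ with $0<z\le\min_ix_i/\pi_i$. The cost is jointly convex in $(x,z)$, so $V^*(c^*)$ is the value of a convex program.

### C. Learning a Better Design

We allow an adaptive version of the surveys in [3]. A *survey scheme* knows all the problem data except the law of $v$. In each of $K$ rounds it chooses any $p\in\mathbb R^n$, possibly at random and using earlier responses. It then observes one strategy drawn independently from $C(p)$. Finally, it outputs $\bar r$. Its computing time is unlimited.

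**Theorem 3.** *Let $\alpha\ge1$. Suppose a survey scheme returns an $(\alpha,\vartheta)$-design with probability at least $1/2$ on every $n$-strategy instance with constant costs and a mixed logit rule having any number of classes.*

1. *If $\vartheta>\vartheta_\alpha$, then $K\ge\kappa_0n^2$ whenever $n\ge n_0$, where $\kappa_0>0$ and $n_0$ depend only on $\alpha$ and $\vartheta$.*
2. *If $\alpha=1$ and $\vartheta\ge1-2^{-k-1}$ for an integer $2\le k\le n-2$, then*
$$K\ge\frac14\binom{n-2}{k}-\frac12.$$

The proof is in Appendix E. By Theorem 1, the ratio $\vartheta_\alpha$ needs no responses, so the first statement answers (Q2). The second shows that no scheme attains the ratio $1-\epsilon$ with a number of responses polynomial in $n$ and $1/\epsilon$. Some structural assumption on the noise, such as the one in [3], is therefore necessary for efficient surveys.

## IV. Examples

**Example 2 (the interim reward).** While the noise is being learned, [3, Proposition 3] uses $\bar r=c-c_n\mathbf 1$. This choice has no constant guarantee, even for the logit rule with $\mu=1$.

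Take $n\ge4$, $c^*=1+2\ln n$, and constant costs with

$$c_1=nc^*/2,\qquad c_2\le1,\qquad c_n=0,\qquad w_2=(1-1/n)W,\qquad w_3=W/n.$$

The hypothesis $c'C(0)<c^*$ made in [3] holds, since $c'C(0)\le c^*/2+1$. The limiting reward is $c+\lambda w$ with $\lambda>0$, and the limiting state is $x=C(\lambda w)$. The budget forces $x_1\le2/n$. Since $x_2\le x_1$, we get $w'x\le5W/n$.

In contrast, offering $c^*$ for strategy 2 alone is affordable and gives $x_2\ge n^2/(n^2+n)$. Hence $V^*(c^*)\ge(1-2/n)W$. The interim reward secures at most a fraction $5/(n-2)$ of the optimum, whereas $\bar r=0$ secures at least $1/2$.

**Example 3 (survey size).** The simulation in [3] polls 1,000 agents every 30 days and stops after 240 days. Suppose instead that there are 52 strategies, the noise is an unknown mixture, and the planner wants $63/64$ of the optimal reduction. Theorem 3 with $k=5$ gives $K\ge529{,}690$ in the worst case. At the same polling rate, this takes more than 43 years.

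## V. Conclusions and Future Research

For general PBR rules, the optimal equilibrium of [3] can be stabilized, but it cannot be learned efficiently from surveys, nor computed efficiently unless $\mathrm P=\mathrm{NP}$. Under Assumption 1, paying in proportion to the reduction in transmission gives the best constant guarantee available to a polynomial-time planner.

Two questions remain open. The first is whether $1/2$ can be exceeded efficiently for all Gaussian noise, or for all independent noise. The second is whether $n^{O(\log(1/\epsilon))}$ responses suffice to come within $\epsilon W$ of the optimum.

## Appendix

### A. Proof of Theorem 1

***Part 1. The equilibrium.*** Define $\Phi(\lambda,I)=w'C(\lambda w-c(I))$. We claim that $\Phi$ is nondecreasing in both arguments. By Assumption 1, raising $\lambda$ and $I$ adds to the payoff a vector $d$ with $d_1\ge\dots\ge d_n$. For almost every $v$, the best strategy is unique both before and after the change. If it moves from $i$ to $j\ne i$, then $d_j>d_i$, so $j<i$ and $w_j>w_i$. Taking expectations proves the claim.

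Consequently $F(V)=\Phi(b/V,\hat I(V))$ is continuous and nonincreasing on $(0,W]$, with values in $(0,W)$. It has a unique fixed point $V^\circ$. Put

$$\lambda^\circ=b/V^\circ,\qquad I^\circ=\hat I(V^\circ),\qquad x^\circ=C(\lambda^\circ w-c(I^\circ)).$$

Then $(\lambda^\circ w,x^\circ)$ is an equilibrium with reduction $V^\circ$ and cost $b$.

***Part 2. Convergence.*** Under (3), the payoff equals $(b/V)w-c(\hat I(V))$ up to a multiple of $\mathbf 1$. Thus $\dot V=F(V)-V$, and

$$\tfrac{d}{dt}(V-V^\circ)^2\le-2(V-V^\circ)^2.$$

The value $V(t)$ stays between $V(0)$ and $V^\circ$. The solution therefore exists for all time, and $|V(t)-V^\circ|\le We^{-t}$. The term $C(\cdot)$ in (1) tends to $x^\circ$, so $x(t)\to x^\circ$.

Let $\beta^\circ=\vec\beta_n-V^\circ$, $\tilde I=I-I^\circ$ and $\tilde R=R-\gamma I^\circ/\omega$. We have

$$\tilde I\big(\beta^\circ(1-I-R)-\sigma\big)\le-\beta^\circ\tilde I(\tilde I+\tilde R).$$

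This is an equality if $\beta^\circ>\sigma$, and otherwise it follows from $I^\circ=0$. Since $0<I(t)\le1$, the function $U=I-I^\circ\ln I+\frac{\beta^\circ}{2\gamma}\tilde R^2$ is nonnegative. It satisfies

$$\dot U\le-\beta^\circ\tilde I^2-\frac{\beta^\circ\omega}{\gamma}\tilde R^2+We^{-t}.$$

So $\tilde I^2$ is integrable. Its derivative is bounded, and Barbalat's lemma gives $I\to I^\circ$. By (3) and $w_n=0$, we get $r\to\lambda^\circ w$. If $c$ is constant, then $r=bw/(w'x)$, so $r'x=b$.

***Part 3. The guarantee.*** Let $(r,x)$ be an equilibrium of cost at most $c^*$ and reduction $V$. We may assume $V>V^\circ$, so that $I:=\hat I(V)\le I^\circ$. For the same noise $v$ and costs $c=c(I)$, let $i$ be the choice under the reward $\lambda^\circ w$, and let $j$ be the choice under $r$. Then

$$\lambda^\circ w_i-c_i+v_i\ge\lambda^\circ w_j-c_j+v_j,\qquad r_j-c_j+v_j\ge r_i-c_i+v_i.$$

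Adding these gives $\lambda^\circ(w_j-w_i)\le r_j-r_i\le r_j$. Taking expectations yields $\lambda^\circ(V-\Phi(\lambda^\circ,I))\le c^*$. Since $\Phi(\lambda^\circ,I)\le V^\circ$, we conclude that $V\le V^\circ(1+c^*/b)$.

***Part 4. Computation.*** Take a mixed logit rule with constant costs, and let $\psi(\lambda)=\lambda\Phi(\lambda)$. Let $D$ bound the differences between entries of $u-c$ in every class, and put $\bar\lambda=(2b+D)/w_{n-1}$. At $\bar\lambda$, strategy $n-1$ is at least as likely as strategy $n$. Hence $\Phi(\bar\lambda)\ge w_{n-1}/2$ and $\psi(\bar\lambda)\ge b$.

On $[0,\bar\lambda]$, the function $\psi$ increases from $0$ with slope at most $W+\bar\lambda W^2/\mu$. Bisection therefore finds $\lambda$ with $(1-\epsilon)b\le\psi(\lambda)\le b$ in polynomial time. Part 3 then applies with $\psi(\lambda)$ in place of $b$. ∎

### B. A Family of Instances

All our lower bounds use the following construction. Its data are an integer $m\ge1$, numbers $\rho\in(0,1)$ and $\tau\in(0,1/10]$, and two distributions of a random set $T\subseteq[m]=\{1,\dots,m\}$. Put

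$$n=m+2,\qquad M=2/\tau,\qquad\mu=\tau/\lceil\log_2(n^2/\tau)\rceil,$$

and set $w_i=\big(1-\tau^3(i-1)/m\big)W$ for $i\le m+1$. Thus all strategies except $n$ are almost equally safe.

A revising agent is *willing* with probability $\rho$ and *reluctant* otherwise. It draws $T$ from its group's distribution, and this determines a vector $a$:

| $a_i$ | $i\in T$ | $i\in[m]\setminus T$ | $i=m+1$ | $i=n$ |
|---|---|---|---|---|
| willing | $0$ | $-M$ | $0$ | $-\tau$ |
| reluctant | $-1$ | $-M$ | $-M$ | $0$ |

Take $c_i=n-i$ and $v=c+a+\mu\xi$. This is a mixed logit rule in which an agent maximizes $r_i+a_i+\mu\xi_i$.

Let $\mathcal E$ be the event that $\mu(\max_i\xi_i-\min_i\xi_i)<\tau$. Differences of independent Gumbel variables are logistic, so $\mathbb P(\mathcal E^c)\le n^2e^{-\tau/\mu}\le\tau$. On $\mathcal E$, the chosen strategy $j$ satisfies

$$r_j+a_j>r_i+a_i-\tau\quad\text{for all }i.\tag{4}$$

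A set $S\subseteq[m]$ *hits* an agent if $S\cap T\ne\emptyset$. Let $f(S)$ be the probability of a hit given that the agent is willing, and $g(S)$ the probability given that it is reluctant. We say that $S$ is *adapted* to $r$ if

$$\{i\le m:r_i\ge1-\tau\}\subseteq S\subseteq\{i\le m:r_i\ge1-2\tau\}.$$

**Lemma 1.**

1. *For $S\subseteq[m]$, let $r$ equal $1+\tau$ on $S$ and $0$ elsewhere, and let $x=C(r-c)$. Then*
$$r'x\le\rho f(S)+(1-\rho)g(S)+3\tau,\qquad w'x/W\ge\rho+(1-\rho)g(S)-2\tau.$$
2. *Let $r\ge0$ and $x\in\mathbb X$ satisfy $r'x\le1$ and $\|x-C(r-c)\|_1\le\tau^2/2$. If $S$ is adapted to $r$, then $\rho f(S)\le r'x+5\tau$ and*
$$w'x/W\le\rho+\min\{(1-\rho)g(S),\ r'x-\rho f(S)\}+6\tau.\tag{5}$$
3. *From $\bar r$ and $\vec\beta$ alone, one can compute in polynomial time a ranking of $[m]$ with the following property. For every equilibrium $(r,x)$ of cost at most $1$ with $r=\bar r+q\vec\beta+s\mathbf 1$, some prefix of the ranking, possibly empty, is adapted to $r$.*

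*Proof.* 1) On $\mathcal E$, inequality (4) shows that strategy $n$ is chosen neither by a willing agent nor by a reluctant agent who is hit. It also shows that an agent who is not hit chooses outside $S$. Hence

$$r'x\le(1+\tau)\big(\rho f(S)+(1-\rho)g(S)+\tau\big),\qquad \frac{w'x}{W}\ge(1-\tau^3)(1-x_n),$$

and $1-x_n\ge\rho+(1-\rho)g(S)-\tau$. Both claims follow.

2) Let $j$ be the agent's choice, which has law $C(r-c)$, and let $Z=\min\{r_j,M\}$. Then $\mathbb EZ\le r'x+M\tau^2/2=r'x+\tau$. Let $z$ be the probability that the agent is reluctant and $j\ne n$. We have

$$w'x/W\le1-x_n\le\rho+z+\tau.\tag{6}$$

On $\mathcal E$, a willing agent who is hit receives $r_j>1-3\tau$, by (4) with $i\in S\cap T$. A reluctant agent with $j\ne n$ receives $r_j>1-\tau$, by (4) with $i=n$. These two events are disjoint, so $\mathbb EZ\ge(1-3\tau)(\rho f(S)+z-\tau)$. Therefore

$$\rho f(S)+z\le r'x+5\tau.\tag{7}$$

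Now consider, on $\mathcal E$, a reluctant agent who is not hit and chooses $j\ne n$. If $j\in T$, then $r_j>1-\tau$ would put $j$ in $S$, a contradiction. So $a_j=-M$, and (4) gives $Z>M-\tau$. By Markov's inequality this has probability at most $(1+\tau)/(M-\tau)\le\tau$. Thus $z\le(1-\rho)g(S)+2\tau$. Together with (6) and (7), this proves the claims.

3) Choose $q_0$ so that $r^0=\bar r+q_0\vec\beta$ satisfies $r^0_{m+1}=r^0_n$. Rank $[m]$ by decreasing $r^0_i$, breaking ties by index.

By (4), the cost is at least $(1-\tau)(\max_ir_i-M-\tau)$, so $\max_ir_i\le M+2$. Hence $|q-q_0|\,w_{m+1}=|r_n-r_{m+1}|\le M+2$. For $i,j\le m$, it follows that

$$|(r_i-r_j)-(r_i^0-r_j^0)|\le\frac{(M+2)\tau^3}{1-\tau^3}\le\tau.$$

Take the shortest prefix that contains $\{i\le m:r_i\ge1-\tau\}$. Each of its members $j$ has $r^0_j\ge r^0_i$ for some $i$ in that set. So $r_j\ge1-2\tau$, and the prefix is adapted. ∎

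Next we choose parameters. Given $\alpha\ge1$ and $0<\epsilon<1/(2+2\alpha)$, put

$$\rho=\vartheta_\alpha+\epsilon/2,\qquad\tau=1/\lceil22/\epsilon\rceil,\qquad c^*=1-\rho+4\tau.\tag{8}$$

Then

$$\alpha c^*=\rho-(1+\alpha)\epsilon/2+4\alpha\tau<\rho-6\tau<1.\tag{9}$$

Call $S$ *selective* if $f(S)<1-\tau$ and $g(S)>\tau$.

**Lemma 2.** *With the parameters (8), the following hold.*

1. *Let $r\ge0$ and $x\in\mathbb X$ satisfy $r'x\le\alpha c^*$, $\|x-C(r-c)\|_1\le\tau^2/2$ and $w'x>(\rho+7\tau)W$. Then every set adapted to $r$ is selective.*
2. *Suppose some $S$ has $f(S)\le\tau$ and $g(S)\ge1-\tau$. Then*
$$V^*(c^*)\ge(1-3\tau)W,\qquad(\vartheta_\alpha+\epsilon)V^*(c^*)\ge(\rho+8\tau)W,$$
*and the ranking of every $(\alpha,\vartheta_\alpha+\epsilon)$-design has a selective prefix.*

*Proof.* 1) Lemma 1(2) and (9) give $\rho f(S)<\rho-\tau$, so $f(S)<1-\tau$. Inequality (5) gives $g(S)>\tau$.

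2) The first bound follows from Lemma 1(1). The second follows from

$$(\vartheta_\alpha+\epsilon)(1-3\tau)\ge\rho+\epsilon/2-3\tau\ge\rho+8\tau.$$

The last claim follows from Lemma 1(3) and the first statement. ∎

### C. Proof of Theorem 2

We use the following standard result [17]–[19].

**Label Cover Theorem.** *For each $\delta>0$ there are finite alphabets $\Sigma,\bar\Sigma$ for which the following problem is NP-hard. The input is a bipartite multigraph, regular on each side, with a map $\pi_e:\Sigma\to\bar\Sigma$ for each edge $e$. Left vertices take labels in $\Sigma$ and right vertices take labels in $\bar\Sigma$. An edge $e$ is satisfied if $\pi_e$ maps its left label to its right label. One must distinguish (YES) some labeling satisfies every edge, from (NO) no labeling satisfies more than a fraction $\delta$ of the edges.*

***Part 1. The reduction.*** Use the parameters (8), and let $N=1/\tau$. Choose positive integers $L,d$ and a number $\delta$ with

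$$(1-\tau)^L\le\tau/2,\qquad(1-\tau^2/8)^d\le\tau,\qquad\delta=\tau^2/(8L^2).$$

Take a Label Cover instance for this $\delta$, with left vertex set $Y$.

A *test* is an ordered pair $(e,\bar e)$ of edges, possibly equal, with a common right endpoint. An *answer* to it is a pair $(s,\bar s)\in\Sigma^2$ with $\pi_e(s)=\pi_{\bar e}(\bar s)$. The answer *assigns* $s$ to the left endpoint $y$ of $e$, and $\bar s$ to the left endpoint $\bar y$ of $\bar e$.

Let $[m]$ index all sequences of $d$ tests, each test equipped with an answer. The two distributions are as follows.

* A reluctant agent draws $d$ independent uniform tests. Its set $T$ consists of all ways to answer this sequence.
* A willing agent draws a uniform $y\in Y$ and an independent uniform map $\phi:\Sigma\to[N]$. Its set $T$ consists of all elements of $[m]$ that assign to $y$ some label $s$ with $\phi(s)=1$.

Since $d$, $N$ and $|\Sigma|$ are constants, the resulting instance of Appendix B can be written down in polynomial time.

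For $S\subseteq[m]$, let $\mathcal L(y)$ be the set of labels that elements of $S$ assign to $y$. Then

$$1-f(S)=\mathbb E_y\,(1-\tau)^{|\mathcal L(y)|}.\tag{10}$$

***Part 2. YES instances.*** Let $S$ consist of all sequences of tests answered according to a fixed labeling that satisfies every edge. Then $g(S)=1$, and (10) gives $f(S)\le\tau$. By Lemma 2(2), case (a) holds.

***Part 3. NO instances.*** We show that no set is selective. Suppose $f(S)<1-\tau$, and let $Y_0=\{y:|\mathcal L(y)|\le L\}$. By (10), $|Y_0|\ge\tau|Y|/2$.

By regularity, a uniform test consists of a uniform right vertex and two independent uniform edges at that vertex, and each left endpoint is uniform on $Y$. Jensen's inequality shows that both left endpoints lie in $Y_0$ with probability at least $\tau^2/4$.

Say that a test *passes* if it has an answer in $\mathcal L(y)\times\mathcal L(\bar y)$. Let $P$ be the probability that a test passes and has both left endpoints in $Y_0$. Label the graph at random, using arbitrary labels where a list is empty:

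* Each left vertex $y$ takes a uniform label from $\mathcal L(y)$.
* Each right vertex independently picks a uniform incident edge $\bar e$ and a fresh uniform $\bar s\in\mathcal L(\bar y)$. It takes the label $\pi_{\bar e}(\bar s)$.

The expected fraction of satisfied edges is at least $P/L^2$. Hence $P\le\delta L^2=\tau^2/8$, and a uniform test fails with probability at least $\tau^2/8$. The set $S$ hits a reluctant agent only if all $d$ of its tests pass. So $g(S)\le(1-\tau^2/8)^d\le\tau$, and $S$ is not selective.

Lemma 2(1) now gives $V^*(\alpha c^*)\le(\rho+7\tau)W$. Lemma 1(1) with $S=\emptyset$ gives $V^*(0)\ge(\rho-2\tau)W$. Since $\tau\le\epsilon/22$, case (b) holds.

***Part 4. Finding a design.*** Run the supposed algorithm for its polynomial time bound. Compute the ranking of its output, and evaluate $f$ and $g$ exactly on every prefix. On a YES instance, Lemma 2(2) guarantees a selective prefix. On a NO instance there is none. This decides Label Cover in polynomial time. ∎

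### D. Proof of Corollary 1

1) Choose a small rational $\epsilon_1>0$ and rational rates with $\sigma<\vec\beta_1\le(1+\epsilon_1)\sigma$ and $\sigma/2\le W\le\sigma$. Apply Theorem 2 with $\epsilon_1$. In case (a), $\beta^*\le(1+2\epsilon_1)\sigma$, so $I^*\le2\eta\epsilon_1$.

An equilibrium with prevalence at most $\Lambda I^*$ then has $\mathcal B\le\sigma/(1-2\Lambda\epsilon_1)$. Its reduction is at least $(1-O(\Lambda\epsilon_1))W$. For small $\epsilon_1$, the supposed algorithm would therefore return an $(\alpha,\vartheta_\alpha+\epsilon_1)$-design, contradicting Theorem 2.

2) Apply Theorem 2 with $\alpha=1$ and $\epsilon=1/50$. The value $w'x(t_0)$ would be at least $0.78W$ in case (a) and at most $0.72W$ in case (b). Simulation would distinguish the two cases.

3) Take $\delta=\tau^2/2$ with $\tau$ from (8), and recall that $\dot x=C(r-c)-x$. By Lemma 2 and Appendix C, the value $w'x(t_0)$ would be at least $(\rho+8\tau)W$ on YES instances and at most $(\rho+7\tau)W$ on NO instances. Simulation within $\tau W/3$ would distinguish them. ∎

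### E. Proof of Theorem 3

We identify $T$ with its $m$ membership bits. Fix integers $2\le k\le\ell\le m$ and parameters $\nu_1,\nu_2\in(0,1)$ for the willing and reluctant groups, respectively.

In the *null instance*, the bits in group $h$ are independent Bernoulli$(\nu_h)$ variables. For each $\ell$-element set $A\subseteq[m]$, consider an *instance $A$* with the same known data, in which each group $h$ has the following properties:

* The bits outside $A$ are independent Bernoulli$(\nu_h)$ variables, and are independent of the bits in $A$.
* Any $k-1$ bits in $A$ are independent Bernoulli$(\nu_h)$ variables.

Write $\mathbb P_0$ and $\mathbb P_A$ for the laws of a survey on these instances, and $\mathbb E_A$ for the uniform average over $A$.

**Lemma 3.** *Let $\Gamma=\max_h(1-\nu_h)^{k-1}\nu_h^{-k}$. For any scheme with $K$ responses and any measurable sets $\mathcal O_A$ of outputs,*

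$$\mathbb E_A\mathbb P_A(\bar r\in\mathcal O_A)\le\mathbb E_A\mathbb P_0(\bar r\in\mathcal O_A)+K\Gamma\binom{\ell}{k}\Big/\binom mk.$$

*Proof.* Generate the response to a query $p$ as follows. Draw the agent's group and $\xi$, and order $[m]$ by decreasing $p_i+c_i+\mu\xi_i$. Inspect the bits of $T$ in that order, stopping at the first member of $T$. Every later index has a lower perceived payoff than that member, whatever its bit. So the inspected bits determine the response.

Fix $A$, and halt the whole experiment just before a $k$-th index of $A$ would be inspected for a single respondent. Until then, each inspected bit is Bernoulli$(\nu_h)$ conditionally on the past, under both $\mathbb P_A$ and $\mathbb P_0$. The two halted experiments thus have the same law. Hence

$$\mathbb P_A(\bar r\in\mathcal O_A)\le\mathbb P_0(\bar r\in\mathcal O_A)+\mathbb P_0(\text{the experiment halts for }A).$$

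The unhalted null experiment does not depend on $A$. If $J$ indices are inspected for a respondent, a uniform $A$ contains at least $k$ of them with probability at most $\binom Jk\binom\ell k/\binom mk$. In group $h$, the variable $J$ is dominated by a geometric variable, so

$$\mathbb E\binom Jk\le\sum_{j\ge k}\binom jk(1-\nu_h)^{j-1}\nu_h=\frac{(1-\nu_h)^{k-1}}{\nu_h^k}.$$

A union bound over the $K$ respondents completes the proof. ∎

***Part 1. Passing the threshold.*** Choose $0<\epsilon<1/(2+2\alpha)$ with $\vartheta_\alpha+\epsilon\le\vartheta$, and use the parameters (8). Take $k=2$, and choose constants with

$$\nu_1=\tau,\qquad(1-\tau)^L\le\tau,\qquad\nu_2=\tau/L,\qquad(1-\nu_2)^\ell\le\tau,$$

where $L$ and $\ell\ge2$ are integers. In instance $A$, all bits of a willing agent inside $A$ equal a single Bernoulli$(\tau)$ variable. Reluctant agents are as in the null instance. Then $f(A)=\tau$ and $g(A)\ge1-\tau$. By Lemma 2(2), the ranking of a successful output has a selective prefix.

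Suppose the first $L$ indices of the ranking avoid $A$. Prefixes of length at most $L$ have $g\le L\nu_2=\tau$. Longer prefixes have $f\ge1-(1-\tau)^L\ge1-\tau$. So no prefix is selective.

Success therefore requires $A$ to meet the first $L$ indices. For any fixed output, a uniform $A$ does so with probability at most $L\ell/m$. Lemma 3 gives

$$\frac12\le\frac{L\ell}{m}+K\Gamma\binom\ell2\Big/\binom m2.$$

For $m\ge4L\ell$, we obtain $K\ge\binom m2\big/\big(4\Gamma\binom\ell2\big)$. The constants depend only on $\alpha$ and $\vartheta$, which proves the first statement.

***Part 2. Approaching the optimum.*** Let $\ell=k$ and $\nu_1=\nu_2=1/2$, so that $\Gamma=2$. Put

$$\zeta=2^{-k},\qquad\rho=\tfrac23,\qquad\tau=\zeta/100,\qquad c^*=1-\tfrac43\zeta+3\tau<1.$$

In instance $A$, a willing agent draws $T$ uniformly subject to $|T\cap A|$ being even. A reluctant agent draws $T$ uniformly subject to $|T\cap A|$ being odd. Then

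$$f(S)=g(S)=1-2^{-|S|}\quad\text{if }A\not\subseteq S,$$
$$f(S)=1-2^{1-|S|},\quad g(S)=1\quad\text{if }A\subseteq S.$$

Lemma 1(1) with $S=A$ gives $V^*(c^*)\ge(1-2\tau)W$. A successful output thus yields an equilibrium of cost at most $c^*$ with

$$w'x/W\ge(1-\zeta/2)(1-2\tau)\ge1-0.52\,\zeta.\tag{11}$$

Let $S$ be the adapted prefix given by Lemma 1(3). If $|S|<k$, then $g(S)\le1-2\zeta$. If $|S|\ge k$ and $S\ne A$, then $f(S)\ge1-\zeta$. In either case, (5) gives

$$w'x/W\le1-\tfrac23\zeta+9\tau<1-0.57\,\zeta,$$

which contradicts (11). Hence $S=A$.

Success therefore requires the first $k$ indices of the ranking to form exactly the set $A$. For any fixed output, this holds for one of the $\binom mk$ choices of $A$. Lemma 3 gives $\frac12\le(1+2K)\big/\binom mk$. Since $m=n-2$, this is the second statement. ∎
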